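# What a Secret Matrix Can Hide: Optimal Keys and the Four Leakage Rates of Group Masking over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy of releasing $gx$, where $x$ is real data and $g$ is a secret random element of a matrix group, drawn independently of the data. Over a finite field, a uniform key hides everything except the orbit of $x$. Over the reals there is usually no uniform key. We determine which key to use and how much it must leak, in exact arithmetic, for all real algebraic groups that satisfy a mild condition on their components (automatic for Zariski-connected groups). Let the data range over a compact, rotation-invariant subset of one orbit, with nonempty interior in that orbit, and let the key and its inverse have norm at most $e^L$. We prove that the least leakage in total variation is $0$, $e^{-\Theta(L)}$, $\Theta(1/L)$ or $\Theta(1)$, with constants depending on the group and the data range. No other rate occurs, and each rate has an algebraic criterion. In particular, the leakage can be driven to zero exactly when a minimal parabolic subgroup has a dense orbit. One explicit family of keys approaches the entire optimal differential privacy curve.

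We apply the classification to masks used in private learning and outsourced linear algebra. A secret linear transformation of data of rank at least two has irreducible leakage, which secret orthogonal mixing of the samples removes for data of full column rank. Well-conditioned matrices can be masked for inversion with leakage $\delta$, but the two masks then need condition number $\exp(\Omega(1/\delta))$. For the standard masking of a $d\times d$ matrix product, with $d$ a multiple of three, six determinants distinguish two well-conditioned input distributions with advantage $1-O(d^{-1/2})$, whatever the key.

## 1 Introduction

A simple way to compute on private numerical data is to disguise it with a secret linear map. The server runs an ordinary numerical routine on the masked input, and the user removes the mask from the answer. A feature matrix $X$ can be replaced by $XW$ before a linear model or a fully connected network is trained [XD21, XSD24]. A matrix to be inverted can be replaced by $W_1XW_2$, and the factors of a product by $W_0^{-1}XW_1$ and $W_1^{-1}YW_2$ [Kil88, BB89, APRS02, LLHH14]. In each case the keys form a group $G$ acting linearly on the data, and the ciphertext is $gx$.

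The orbit $Gx$ is always exposed. If $G$ is finite or compact, a uniform key exposes nothing else. The groups above are not compact over the reals, so this argument does not apply to them.

Xiao and Devadas meet this difficulty in their Dauntless framework [XD21]. They ask what Differential Privacy (DP) a multiplicative mechanism can offer, and how the law of the key should be chosen. They prove an upper bound for one family of keys. They also show that heavy tails make the leakage arbitrarily small on positive diagonal matrices, and remark that this fails in general. This paper locates the border between these two behaviors for general groups and determines the cost of being on the good side of it.

### 1.1 Challenges

**Optimizing over All Keys:** An attack on Gaussian keys says little about other keys. The singular values of a key may be spread over arbitrarily many scales, so a general lower bound cannot rely on moments of the ciphertext.

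**Small Changes with Large Effects:** On invertible matrices, the masks $XW$ and $W_1XW_2$ have the same orbit, and both are perfectly secure over a finite field. Over the reals, we will see that only the second can be made secure. A criterion must therefore depend on more than the orbit.

**Privacy versus Precision:** Heavy tails need long numbers. We measure a key by

$$\ell(g)=\log\max\{\|g\|,\|g^{-1}\|\},$$

where $\|\cdot\|$ is the operator norm. This is the dynamic range needed to hold $g$ and $g^{-1}$ in fixed point. For cryptographic use, the leakage should decay faster than every power of $\ell(g)$.

### 1.2 Paper Organization and Contributions

Section 2 gives two explicit secure masks built from triangular matrices. Section 3 defines masking groups and describes the general key. Three subgroups of $G$ play a role: a maximal compact subgroup $K$ (rotations), the unipotent radical $U$ (additive pads, for example), and a minimal parabolic subgroup $P$ (triangular matrices, for example).

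Section 4 contains the main results. Theorem 1 identifies what no key can hide: the $P$-orbit of a randomly rotated copy of the data. Theorem 2 is the classification. For a masking group and a compact $K$-invariant data range with nonempty interior in an orbit $\mathcal O$, the least leakage of a key with $\ell(g)\le L$ is as follows.

| Class | Action on $\mathcal O$ | Least leakage |
|---|---|---|
| I | $K$ is transitive | $0$ |
| II | $KU$ is transitive, $K$ is not | $e^{-\Theta(L)}$ |
| III | $P$ has a dense orbit, $KU$ is not transitive | $\Theta(1/L)$ |
| IV | $P$ has no dense orbit | $\delta^*+O(1/L)$, with $\delta^*>0$ |

Thus, on such a data range, leakage $o(1/L)$ is possible only when rotations and unipotent pads already suffice.

Section 5 classifies common masks, gives attacks on masked inversion and multiplication with absolute constants, and answers the multiplicative DP question for square data. Section 6 reviews related works and Section 7 concludes. Longer proofs are in the appendices.

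## 2 Warm-up: Triangular Keys

We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables. Suppose that $y_1,\dots,y_q$ are independent, with $y_i$ uniform on $[-b_i,b_i]$, and that $y_i'=y_i+f_i(y_1,\dots,y_{i-1})$ with $|f_i|\le e_i$. The map $y\mapsto y'$ preserves volume and sends the box with half-widths $b_i-e_i$ into the original box. Hence

$$\mathrm{TV}(y',y)\le\sum_i e_i/b_i.\tag{1}$$

**Lemma 1.** *Let $b\ge2$ and $0<\eta<1/2$. There is a random upper triangular $d\times d$ matrix $T$, with $\ell(T)=O(d^3\eta^{-1}\log b)$, such that $\mathrm{TV}(ST,T)\le\eta$ for every upper triangular $S$ with $|S_{ij}|\le b$ and $|S_{ii}|\ge1/b$.*

*Proof.* Put $t=2d\eta^{-1}\log b$ and $B=d^3b^2e^{2t}/\eta$. Let $T=DY$. Here $D$ is diagonal with entries $\pm e^{s_i}$, with uniform signs and $s_i$ uniform on $[-t,t]$. The matrix $Y$ is unit upper triangular with $Y_{ij}$ uniform on $[-B^{d-i},B^{d-i}]$. All choices are independent.

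Write $SD=D'Y'$, where $D'=\mathrm{diag}(S_{ii})D$ and $Y'$ is unit upper triangular with entries at most $b^2e^{2t}$. Given $D$, the difference $(Y'Y)_{ij}-Y_{ij}$ depends only on the rows of $Y$ below row $i$, and is at most $db^2e^{2t}B^{d-i-1}$. By (1), replacing $Y'Y$ by $Y$ costs at most $\eta/2$. Replacing $D'$ by $D$ then costs at most $d(\log b)/t=\eta/2$. Finally, $\log B=O(t)$, and Cramer's rule gives $\ell(T)=O(d^2t)$. ∎

**Proposition 1.** *Let the singular values of $X$ lie in $[1/b,b]$, and let $Q$ be a uniform orthogonal matrix. There are independent triangular keys, whose laws depend only on $d,b,\eta$, with the following properties.*

*(a) If $X$ is $n\times d$ with $n\ge d$, then $QXT$ is within $\eta$ of a law that does not depend on $X$, and $\ell(T)=O(d^3\eta^{-1}\log b)$.*

*(b) If $X$ is $d\times d$, then $T_1^\top QXT_2$ is within $3\eta$ of $T_1^\top T_2$, and $\ell(T_i)=O(d^3\eta^{-1}\log(db/\eta))$.*

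*Proof.* (a) Let $X=ES$ be a QR factorization. Then $QE$ is a uniform orthonormal frame, and Lemma 1 applies to $S$.

(b) Let $Y_i$ be the leading $i\times i$ block of $QX$. It is an $i\times i$ corner of a uniform orthogonal matrix, times a matrix whose inverse has norm at most $b$. The corner has the law of $\Gamma_0(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $d\times i$ matrix and $\Gamma_0$ is its top square block. The norm of each row of $\Gamma_0^{-1}$ has the law of $1/|N(0,1)|$. A union bound gives $\max_i\|Y_i^{-1}\|\le(db/\eta)^{O(1)}$ with probability at least $1-\eta$.

On this event, Gaussian elimination gives $QX=S_1^\top S_2$ with upper triangular factors. The reciprocal of the $i$-th pivot is $(Y_i^{-1})_{ii}$, and the Schur complements have norm at most $b+b^2\|Y_i^{-1}\|$. So Lemma 1 applies to both factors with parameter $(db/\eta)^{O(1)}$. The ciphertext is $(S_1T_1)^\top(S_2T_2)$. ∎

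Part (a), applied to $[X\ y]$, outsources least squares. The masked features are $QXT_0$ and the masked labels are $Q(Xv+sy)$, where $T_0,v,s$ are the blocks of $T$. From the server's solution $\tilde w$, the user obtains $w=(T_0\tilde w-v)/s$.

Both constructions work because triangular matrices connect almost all rotated inputs. We next show that this is the only way for a mask to work.

## 3 Masking Groups and Information Theoretical Privacy

### 3.1 Groups, Keys and Leakage

Let $V$ be a finite-dimensional real vector space. Let $G\subset GL(V)$ be an open subgroup of a real algebraic group, that is, of a group defined by polynomial equations. Affine masks are included by appending a constant coordinate. We use the following standard facts [Mos55, Mos56, Kna02].

**(F1) Levi decomposition.** We have $G=U\rtimes R$, where $U$ is the unipotent radical and $R$ is reductive. There is an inner product on $V$ for which $R$ is closed under transposition. We fix it; changing the norm changes $\ell$ by a bounded amount. The compact group $K=R\cap O(V)$ meets every connected component of $G$. We call its elements *rotations*.

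**(F2) Iwasawa decomposition.** Let $\mathfrak a$ be a maximal commuting space of symmetric matrices in the Lie algebra of $R$. Put $A=\exp\mathfrak a$, and let $M$ be the centralizer of $A$ in $K$. The Lie algebra of $R$ is $\mathfrak n^-\oplus\mathfrak m\oplus\mathfrak a\oplus\mathfrak n^+$, where $\mathfrak n^\pm$ are the sums of the positive and negative root spaces. Put $N^\pm=\exp\mathfrak n^\pm$ and $N=UN^+$. Multiplication $N\times A\times K\to G$ is an analytic diffeomorphism, and the same holds with $UN^-$ in place of $N$. The *minimal parabolic subgroup* is $P=NAM$.

For $G=GL_d(\mathbb R)$, the group $U$ is trivial, $K=O(d)$, $P$ consists of the upper triangular matrices, and (F2) is Gram–Schmidt orthogonalization.

**Definition 1 (Masking Group).** *$G$ is a masking group if $M$ meets every connected component of $G$.*

This holds for Zariski-connected groups [BT65, §14], for compact groups, and for every group in Section 5. It fails for the group generated by coordinate permutations and diagonal scalings, which we do not classify. From now on $G$ is a masking group, and $k$ denotes a Haar-random element of $K$, independent of everything else.

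**(F3) Bruhat decomposition.** Almost surely $k\in PN^-$. There is a nonempty open cone $\mathfrak a^-\subset\mathfrak a$ such that $e^{-tH}ne^{tH}\to I$ as $t\to\infty$, for all $H\in\mathfrak a^-$ and $n\in N^-$.

**(F4) Change of variables.** The space $P\backslash G=M\backslash K$ is a compact analytic manifold on which $G$ acts analytically. So there is a positive analytic function $J$ with $\mathbb E F(Pkg)=\mathbb E[F(Pk)J(g,Pk)]$ for all integrable $F$.

**(F5) Jordan decomposition.** The group $P$ has unipotent radical $N$ and Levi factor $AM$. It contains the semisimple and unipotent parts of its elements. Each semisimple element of $P$ is conjugate under $N$ to an element of $AM$.

A *key* is any random element of $G$ that is independent of the data. The function $\ell$ is subadditive and is unchanged by multiplication by rotations.

**Definition 2 (Domain and Leakage).** *A domain is a compact $K$-invariant subset $\Omega$ of an orbit $\mathcal O$, with nonempty interior in $\mathcal O$. The least leakage at range $L$ is*

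$$\delta(L)=\inf_{g:\ \ell(g)\le L\text{ a.s.}}\ \sup_{x,y\in\Omega}\mathrm{TV}(gx,gy).$$

A typical domain is the set of square matrices with singular values in $[1/b,b]$. Every compact subset of an orbit lies in a domain. Below, $C$ and $c$ are positive constants that may depend on $G$ and $\Omega$, unless they are called absolute.

Define $\alpha:G\to\mathfrak a$ by $\alpha(ne^Hk_0)=H$ for $n\in N$ and $k_0\in K$.

**Lemma 2.** *For $p\in P$ and $g\in G$, we have $\alpha(pg)=\alpha(p)+\alpha(g)$ and $\|\alpha(g)\|\le\ell(g)$. The moduli of the eigenvalues of $p$ are the eigenvalues of $e^{\alpha(p)}$.*

*Proof.* The identity holds because $AM$ normalizes $N$ and $M$ centralizes $A$. Since $N$ is unipotent and normal in $P$, the space $V$ has a $P$-invariant filtration on whose quotients $N$ acts trivially. So $p=ne^Hm$ has the eigenvalues of $e^Hm$, whose moduli are the eigenvalues of $e^H$. Thus $\|H\|\le\ell(p)$. Both $\alpha$ and $\ell$ are right $K$-invariant, so the inequality extends to $G$. ∎

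### 3.2 Overview of Strategy

Lying in the same $P$-orbit is a semialgebraic equivalence relation on $V$. By definable choice [Dri98, Ch. 6], there is a semialgebraic *normal form* $s:V\to V$ with $s(z)\in Pz$ and $s(pz)=s(z)$ for all $p\in P$.

**Definition 3 (Boundary View).** *The boundary view of $x$ is the random variable $\Lambda(x)=s(kx)$.*

For the mask $XW$ on square matrices, $\Lambda(X)$ records the spans of the first $1,2,\dots,d-1$ columns of $XQ$, where $Q$ is a uniform orthogonal matrix.

Every key factors as $g=pk_0$. An adversary can cancel $p$ by computing $s$, and can cancel $k_0$ by choosing randomly rotated inputs. Conversely, $P$ carries almost invariant distributions, so the user can hide everything except $\Lambda(x)$. The rates come from the two noncompact factors of $P$. A shift in $N$ can be hidden with exponentially small error, while a shift in $A$ can be hidden only with error of order $1/L$. The main work is to show that, in Class III, some shift in $A$ stays visible for every key.

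### 3.3 Algorithm Description

**Lemma 3.** *Let $N_0\subset GL(V)$ be a connected unipotent group. For each $t\ge1$ there is a random $n\in N_0$ with $\ell(n)\le Ct$ and $\mathrm{TV}(nn_0,n)\le Ce^{-t}$ for all $n_0\in N_0$ with $\ell(n_0)\le t$.*

*Proof.* Choose a basis $Y_1,\dots,Y_q$ of the Lie algebra such that every bracket with $Y_i$ lies in the span of the later basis vectors. Both $\exp$ and $\log$ are polynomial maps. By the Baker–Campbell–Hausdorff formula, right multiplication by $n_0$ adds to the $i$-th coordinate $y_i$ of $\log n$ a polynomial in $y_1,\dots,y_{i-1}$ and $\log n_0$.

Let the integer $D$ exceed both $\dim V$ and the degrees of these polynomials. Take independent $y_i$, uniform on $[-e^{D^{i+1}t},e^{D^{i+1}t}]$. The $i$-th shift is at most $Ce^{(D-1)D^it}$, so (1) gives the claim. The bound on $\ell(n)$ holds because $\exp$ is polynomial. ∎

---

**Algorithm 1** Rotation Followed by a Parabolic Pad

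**Input:** Data $x\in V$ and a scale $t\ge1$.

**Phase 1 - Rotation**

1. Draw $k$ uniformly from $K$.

**Phase 2 - Pad**

1. Draw $m$ uniformly from $M$, and $H$ uniformly from $\{H\in\mathfrak a:\|H\|\le t\}$.
2. Draw $n\in N$ as in Lemma 3, at scale $4t$.
3. Set $p=ne^Hm$.

**Output:** $pkx$.

---

There is a constant $C_0$ with $\ell(p)\le C_0t$. For $L\ge C_0$, let $p_L$ be the pad at scale $t=L/C_0$, and put $g_L=p_Lk$. Then $\ell(g_L)\le L$.

**Lemma 4.** *For every $p_0\in P$, we have $\mathrm{TV}(p_Lp_0,p_L)\le C(1+\ell(p_0))/L$.*

*Proof.* We may assume $\ell(p_0)\le t$. Write $p_0=n_0e^{H_0}m_0$. By Lemma 2, $\|H_0\|\le\ell(p_0)$ and $\ell(n_0)\le2t$. We have

$$p_Lp_0=(nn_1)\,e^{H+H_0}\,(mm_0),\qquad n_1=(e^Hm)\,n_0\,(e^Hm)^{-1},$$

and $\ell(n_1)\le4t$. Given $H$ and $m$, replacing $nn_1$ by $n$ costs $Ce^{-4t}$. Replacing $H+H_0$ by $H$ then costs at most $\|H_0\|\dim\mathfrak a/t$. The element $mm_0$ is uniform on $M$. ∎

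## 4 Privacy Analysis

### 4.1 Optimal Keys

Let $w(z)=\min\{\ell(p):p\in P,\ p\,s(z)=z\}$ be the cost of reaching $z$ from its normal form. The following lemma is proved in Appendix A.

**Lemma 5.** *The expectation $\mathbb E\,w(kx)$ is finite for every $x\in V$, and is bounded on compact subsets of each orbit.*

**Theorem 1.** *Let $G$ be a masking group and let $x\in V$.*

*(a) For every key $g$, the variable $s(gkx)$ has the law of $\Lambda(x)$.*

*(b) If $p_L$ is independent of $\Lambda(x)$, then*

$$\mathrm{TV}\big(g_Lx,\ p_L\Lambda(x)\big)\le C\big(1+\mathbb E\,w(kx)\big)/L.$$

*Proof.* (a) Write $g=pk_0$. Then $s(gkx)=s(k_0kx)$, and $k_0k$ is uniform given $g$.

(b) Condition on $z=kx$. Write $z=p_0s(z)$ with $\ell(p_0)=w(z)$, apply Lemma 4, and average over $k$. ∎

So the boundary view can be extracted under every key, and the output of Algorithm 1 can be simulated from it. This gives optimality both for DP and for the PAC inference resistance of [XD21]. Write

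$$D_\epsilon(Z\|Z')=\sup_E\big(\Pr(Z\in E)-e^\epsilon\Pr(Z'\in E)\big).$$

**Corollary 1.** *(a) Let $\sim$ be a $K$-invariant adjacency relation on $V$, let $\epsilon\ge0$, and put*

$$\delta^*(\epsilon)=\sup_{x\sim y}D_\epsilon\big(\Lambda(x)\|\Lambda(y)\big).$$

*No key is $(\epsilon,\delta)$-DP with $\delta<\delta^*(\epsilon)$. If all adjacent pairs lie in one compact subset of an orbit, then $g_L$ is $(\epsilon,\ \delta^*(\epsilon)+Ce^\epsilon/L)$-DP for all $\epsilon$ simultaneously.*

*(b) Let $x$ have a $K$-invariant prior, and fix $\epsilon>0$. Let $q(Z)$ be the best probability of estimating $x$ within distance $\epsilon$ from $Z$. Then $q(gx)\ge q(\Lambda(x))$ for every key, and $q(g_Lx)\to q(\Lambda(x))$ as $L\to\infty$.*

*Proof.* (a) Average the DP inequality over the adjacent pairs $(kx,ky)$, and apply $s$. Theorem 1(a) gives the lower bound. The upper bound follows from Theorem 1(b), Lemma 5 and postprocessing.

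(b) Given an estimator $\hat x$ for the boundary view, output $k\hat x(s(gx))$. Write $g=pk_0$, $k'=k_0k$ and $x'=k^{-1}x$. Then $x'$ has the prior law and is independent of the uniform rotation $k'$. The error equals $\|\hat x(s(k'x'))-x'\|$, which proves the inequality. The limit follows from Theorem 1(b) and dominated convergence. ∎

### 4.2 The Four Rates

**Theorem 2.** *Let $G$ be a masking group and let $\Omega$ be a domain in an orbit $\mathcal O$. Exactly one of the following cases holds, with the stated bounds for all large $L$.*

- ***Class I.*** *$K$ is transitive on $\mathcal O$. Then $\delta(L)=0$.*
- ***Class II.*** *$KU$ is transitive on $\mathcal O$ and $K$ is not. Then $e^{-CL}\le\delta(L)\le e^{-cL}$.*
- ***Class III.*** *$P$ has a dense orbit in $\mathcal O$ and $KU$ is not transitive. Then $c/L\le\delta(L)\le C/L$.*
- ***Class IV.*** *$P$ has no dense orbit in $\mathcal O$. Then $\delta^*\le\delta(L)\le\delta^*+C/L$, where*

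$$\delta^*=\sup_{x,y\in\Omega}\mathrm{TV}\big(\Lambda(x),\Lambda(y)\big)>0.$$

*In Class IV, the supremum of $\delta^*$ over all domains in $\mathcal O$ is $1$.*

The proof is in Appendix B. The class depends only on the action of $G$ on $\mathcal O$, and not on the domain. Leakage $2^{-\lambda}$ needs $L=\Theta(\lambda)$ in Class II and $L=\Theta(2^\lambda)$ in Class III. In Class IV it is impossible for large $\lambda$.

Over the complex numbers the criterion has a familiar name. An orbit of a connected complex reductive group is *spherical* if a Borel subgroup has a dense orbit in it [BLV86].

**Corollary 2.** *Let a connected complex reductive group act linearly, and let $\Omega$ be a domain in an orbit of positive dimension. Then $\delta(L)\to0$ if and only if the orbit is spherical. In that case $\delta(L)=\Theta(1/L)$.*

*Proof.* Viewed as a real group, $G$ has trivial $U$, and $P$ is a Borel subgroup. A complex submanifold of positive dimension in a vector space is not compact. So Classes I and II do not occur. ∎

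## 5 Applications

### 5.1 Common Masks

In Table 1, $Q$ ranges over orthogonal matrices, $W$ and the $W_i$ over invertible $d\times d$ matrices, and $v$ over vectors. Samples are the rows of $X$. Convolutions are circular and invertible, and the same one is applied to every sample.

**Table 1: Classes of Common Masks**

| | Mask | Data | Class |
|---|---|---|---|
| 1 | $XQ$ | any | I |
| 2 | $XQ+\mathbf 1v^\top$ | any | II |
| 3 | Diagonal scaling, or one-channel convolution | $X\ne0$ | III |
| 4 | $QXW$ | full column rank | III |
| 5 | $W_1XW_2$, or $(W_1XW_2,\ W_1y)$ | $X$ invertible, $y\ne0$ | III |
| 6 | $W^\top XW$ | $X$ symmetric, invertible | III if $X$ is definite, otherwise IV |
| 7 | $XW$, with or without a secret row permutation | rank at least 2 | IV |
| 8 | Multichannel convolution | channel sums of rank at least 2 | IV |
| 9 | $W^{-1}XW$ | $d\ge3$, distinct eigenvalues | IV |
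| 10 | $(W_{i-1}^{-1}X_iW_i)_{i=1}^q$ | $X_i$ invertible, $q,d\ge2$ | III if $q=d=2$, otherwise IV |

**Proposition 2.** *The classes are as listed in Table 1.*

*Proof.* Rows 1 and 2 are immediate. In the remaining rows $U$ is trivial and the orbit is unbounded, so we only need to decide whether $P$ has a dense orbit.

In row 3 the group is abelian, so $P=G$. Row 4 follows from QR factorization. In row 5, LU factorization reduces a generic $X$ to $I$. The diagonal pairs that fix $I$ then act transitively on vectors with no zero coordinate. In row 6, Cholesky factorization handles definite forms. On an indefinite orbit the entry $X_{11}$ takes both signs, and $P$ preserves its sign.

In row 7, the first column stays in finitely many lines along a $P$-orbit. Along the $G$-orbit it takes every nonzero value in the column space of $X$. In row 8, summing each channel over positions maps the action onto that of row 7, and would map a dense $P$-orbit to a dense one.

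In rows 9 and 10, a common scalar acts trivially. In row 9 the orbit has dimension $d^2-d$, which exceeds $d(d+1)/2-1$. In row 10 a dense $P$-orbit requires

$$qd^2\le(q+1)d(d+1)/2-1,$$

which is equivalent to $q\le1+2/d$. This leaves $q=d=2$. Let $e$ be the first coordinate line. The $P$-orbits then correspond to the $GL_2(\mathbb R)$-orbits of the triple $(e,X_1e,X_1X_2e)$, and the triples of distinct lines form one orbit. ∎

Rows 4 and 7 give a precise form to the proposal of [XD21] that mixing amplifies security: orthogonal mixing changes the class, and shuffling does not. The class concerns only leakage beyond the orbit. In rows 1 and 3, for example, the orbit itself reveals a great deal.

### 5.2 Matrix Inversion

A large $\ell(g)$ is harmless in floating point when it comes from scaling rows and columns. The next theorem discounts such scalings. It holds uniformly in the dimension, and for inputs with the same absolute determinant. Write $\kappa(W)=\|W\|\|W^{-1}\|$.

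**Theorem 3.** *Let $d\ge2$, and let $W_1,W_2$ be invertible $d\times d$ matrices with any joint law. Suppose that almost surely $\kappa(D_1W_1)\,\kappa(W_2D_2)\le e^L$ for some invertible diagonal $D_1,D_2$, which may depend on the key. Then there are $X,X'$ with condition number at most $2$ and $|\det X|=|\det X'|=1$ such that*

$$\mathrm{TV}(W_1XW_2,\ W_1X'W_2)\ge\frac{c}{L+1},$$

*where $c>0$ is absolute.*

The proof is in Appendix C. The attack reads one entry of the ciphertext and one entry of its inverse. Proposition 1(b) matches the bound up to a polynomial in $d$ and a logarithm, and Theorem 2 matches it up to a constant for each fixed $d$.

### 5.3 Matrix Multiplication

Each factor of a product can be hidden separately. The shared middle mask makes the pair insecure even on well-conditioned inputs. Let $r=\lfloor\sqrt d\rfloor$, and let $\Delta(Z)$ be the absolute value of the leading $r\times r$ minor of $Z$. From $Z_1=W_0^{-1}XW_1$ and $Z_2=W_1^{-1}YW_2$, the server can compute $Z_3=(Z_1Z_2)^{-1}$ and

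$$\xi=\sum_{i=1}^3\log\frac{\Delta(Z_i)}{\Delta(Z_i^{-1})}.\tag{2}$$

**Theorem 4.** *Let $d$ be a multiple of $3$. There are two explicit distributions on pairs $(X,Y)$ of $d\times d$ matrices, all with condition number at most $8$ and determinant $\pm1$, with the following property. For every fixed invertible $W_0,W_1,W_2$, the event $\xi>r/2$ has probability $O(d^{-1/2})$ under the first distribution and $1-O(d^{-1/2})$ under the second. The constants are absolute.*

The proof is in Appendix D. The test uses polynomially many arithmetic operations and works for each key separately. So neither heavy tails nor pseudorandom keys prevent it.

### 5.4 Multiplicative Differential Privacy

We return to the question of [XD21]. Let the data be $d\times d$ matrices, $d\ge2$, with least singular value at least $\tau$. Call two such matrices adjacent if they differ in one row by a vector of norm at most $\mathcal B$. For invertible $g$ and uniform orthogonal $Q$, let $r_1,\dots,r_d>0$ be the diagonal entries of the triangular factor in the QR factorization of $gQ$. Put $J_g=\prod_{i<j}r_j/r_i$.

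**Corollary 3.** *Consider the mechanism $X\mapsto XW$, over all laws of an invertible $W$. The infimum of the $\delta$ for which it can be $(\epsilon,\delta)$-DP is*

$$\sup_{X\sim X'}\mathbb E\,\big(J_{X^{-1}X'}-e^\epsilon\big)_+.$$

*The infimum of the $\epsilon$ for which it can be $(\epsilon,0)$-DP is $2(d-1)\operatorname{arsinh}(\mathcal B/2\tau)$.*

The proof is in Appendix E.

## 6 Related Works

**Learning on Encoded Data:** The questions studied here come from [XD21]. Xiao, Suh and Devadas [XSD24] give possibility and impossibility results for learnable obfuscation. Carlini et al. [CDG+21, CGJ+21] prove barriers for instance encoding and attack concrete encoders. Their barriers are derived from the accuracy of the learner, while ours are derived from the geometry of the key group. Blocki et al. [BBDS12] prove DP for Gaussian projections. The pure DP key in Appendix E is an instance of the exponential mechanism [MT07].

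**Outsourced Linear Algebra:** Multiplicative masking over finite groups and fields goes back to Kilian [Kil88] and to Bar-Ilan and Beaver [BB89]. Numerical versions appear in [APRS02, LLHH14]. Chor and Kushilevitz [CK93] study the obstacles to perfect secrecy over infinite domains. The closest cryptographic predecessor is Laud and Pankova [LP15]. They study affine masks for real matrix inversion and give possibility and impossibility results for perfect and statistical indistinguishability. Their analysis concerns that one task, and we claim no priority for qualitative statements about it. Cohen, D'Oliveira and Sprintson [CDS26] analyze low-rank additive masks over finite fields. Braverman and Newman [BN25] obtain computational security from trapdoored matrices, in protocols to which Theorem 4 does not apply.

**Boundaries and Amenability:** The space $P\backslash G$ is the Furstenberg boundary [Fur63]. Lemma 4 is a quantitative form of the amenability of $P$, and passing from $GL_d$ to its triangular subgroup is a classical device in statistics [JS61]. For discrete groups, the existence of measures that nearly merge any two points is the Liouville property [KV83, JZ16, Jus18]. The qualitative part of Theorem 2, namely whether $\delta(L)$ tends to zero, is an adaptation of these ideas. Sayag and Shalom [SS22] ask how nearly invariant a measure on a discrete group can be in $f$-divergence, and solve the problem for free groups using their boundary. Theorem 1 is in the same spirit. To our knowledge, the four rates, their criteria and the matching bounds at finite $L$ are new.

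**Spherical Varieties and Flags:** Lemma 7 is a version, allowing a unipotent radical, of the principle that spherical spaces of rank zero are compact; see [BLV86, KKS15] for that theory. The statistic (2) is modeled on the triple ratios of Fock and Goncharov [FG06].

## 7 Conclusion

For a masking group and a rotation-invariant domain, the boundary view determines the unavoidable leakage, and three subgroups determine how fast a key can approach it. Security proofs over finite fields therefore transfer to the reals at polynomial cost in $L$ only when rotations and unipotent pads are already transitive.

Our model has exact arithmetic and no added noise. Rotation invariance of the domain cannot simply be dropped. For example, a small neighborhood of $\mathrm{diag}(1,-1)$ in row 6 lies in one $P$-orbit, and Lemma 4 hides it. We leave open the classification for general domains, and the classification by key entropy in place of $\ell$.

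## A Proof of Lemma 5

We use standard properties of semialgebraic sets [BCR98]. Zariski closure preserves their dimension, and the frontier $\overline E\setminus E$ has smaller dimension than $E$. Consequently, orbits of semialgebraic groups are locally closed submanifolds, and the orbit maps are open.

*Proof.* Fix $x$ and a connected component $K_1$ of $K$. The function $f(k)=e^{w(kx)}$ is finite and semialgebraic. Its graph over $K_1$ has dimension $\dim K$. So some polynomial $\sum_ia_i(k)t^i$ vanishes on this graph but not on all of $K_1\times\mathbb R$.

Let $a_j$ be the last coefficient that is not identically zero on $K_1$. Then $j\ge1$, and Cauchy's bound on roots gives $f(k)\le C/|a_j(k)|$. The logarithm of the absolute value of a nonzero analytic function on a compact connected analytic manifold is integrable. Hence $\mathbb E\,w(kx)<\infty$.

For uniformity, note that $w(pz)\le\ell(p)+w(z)$ for $p\in P$. In particular $w$ is $M$-invariant, so $F(Pk)=w(kx)$ is well defined. Given $g\in G$, write $kg=pk'$. Then $\ell(p)=\ell(g)$, and so $w(kgx)\le\ell(g)+F(Pkg)$. By (F4),

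$$\mathbb E\,w(kgx)\le\ell(g)+\big(\max J(g,\cdot)\big)\,\mathbb E\,w(kx).$$

This is bounded on compact subsets of $G$. Since the orbit map is open, every compact subset of $Gx$ is contained in the image of a compact subset of $G$. ∎

## B Proof of Theorem 2

Call a function $u$ on $\mathcal O$ *analytic* if $g\mapsto u(gx_0)$ is real analytic on $G$, for one and hence every $x_0\in\mathcal O$.

**Lemma 6.** *An analytic function on $\mathcal O$ that is constant on $\Omega$ is constant.*

*Proof.* The set of $g$ for which $gx_0$ is interior to $\Omega$ is nonempty, open and left $K$-invariant. It therefore meets every component of $G$. Apply the identity theorem on each component. ∎

The four conditions in the theorem cover all cases. They are mutually exclusive because the rates proved below are incompatible. In Class I, the key $k$ has leakage zero. In every class, Corollary 1(a) with $\epsilon=0$ gives

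$$\delta^*\le\delta(L)\le\delta^*+C/L.\tag{3}$$

### B.1 Class II

*Upper bound.* Fix $x_0\in\mathcal O$. The orbit map of $KU$ is open and $\Omega$ is compact. So every $x\in\Omega$ can be written as $k_xu_xx_0$ with $k_x\in K$, $u_x\in U$ and $\ell(u_x)\le C$. Draw $u\in U$ from Lemma 3 at scale $t=cL$, with $c$ small enough that $\ell(u)\le L$. Use the key $uk$. With $k'=kk_x$,

$$ukx=u\,(k'u_xk'^{-1})\,k'x_0.$$

Given $k'$, this is within $Ce^{-t}$ of $uk'x_0$. The law of $uk'x_0$ does not depend on $x$.

*Lower bound.* The orbit is unbounded. Otherwise, for each $x\in\mathcal O$ and each $Y$ in the Lie algebra of $U$, the polynomial $t\mapsto e^{tY}x$ would be constant. Then $U$ would act trivially and $K$ would be transitive.

By Lemma 6, every linear functional that vanishes on $\{(1,x\otimes x):x\in\Omega\}$ also vanishes at $(1,z\otimes z)$ for all $z\in\mathcal O$. Choose $x_1,\dots,x_j\in\Omega$ giving a basis of the span. For $z\in\mathcal O$ we then have

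$$(1,z\otimes z)=\sum_ic_i\,(1,x_i\otimes x_i),\qquad\sum_i|c_i|\le C(1+\|z\|^2).$$

Let $g$ be a key with $\ell(g)\le L$ and leakage $\delta$, and put $\phi(z)=\mathbb E\|gz\|^2$. This is a quadratic form, and $|\phi(x_i)-\phi(x_1)|\le Ce^{2L}\delta$. Since $\sum_ic_i=1$,

$$e^{-2L}\|z\|^2\le\phi(z)\le\phi(x_1)+Ce^{2L}\delta\,(1+\|z\|^2).$$

Letting $\|z\|\to\infty$ in $\mathcal O$ gives $\delta\ge ce^{-4L}$.

### B.2 Class III

Let $\mathcal O^\circ=Px_0$ be the dense orbit, with $x_0=s(x_0)$. It is open in $\mathcal O$, and its complement has smaller dimension. For any $x\in\mathcal O$, the set $\{g:gx\notin\mathcal O^\circ\}$ is therefore null in $G$. It is also left $P$-invariant, so by (F2) it meets $K$ in a null set. Thus $kx\in\mathcal O^\circ$ and $\Lambda(x)=x_0$ almost surely. Hence $\delta^*=0$, and (3) gives the upper bound.

For the lower bound, let $P_0$ be the stabilizer of $x_0$ in $P$. It is semialgebraic, so it has finitely many components. The homomorphism $\alpha$ maps its identity component onto a linear subspace $\mathfrak a_0$ of $\mathfrak a$. Since $\mathfrak a/\mathfrak a_0$ has no torsion, $\alpha(P_0)=\mathfrak a_0$.

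**Lemma 7.** *If $\mathfrak a_0=\mathfrak a$, then $KU$ is transitive on $\mathcal O$.*

*Proof.* Choose $H_0\in\mathfrak a$ on which no nonzero weight of $\mathfrak a$ in $V$ vanishes. Choose $p\in P_0$ with $\alpha(p)=H_0$. Its semisimple part $p_s$ fixes $x_0$. By Lemma 2, $\alpha$ vanishes on its unipotent part, so $\alpha(p_s)=H_0$. By (F5), there are $n\in N$ and $m\in M$ with $np_sn^{-1}=e^{H_0}m$.

Put $x_1=nx_0$. The sequence $e^{jH_0}x_1=m^{-j}x_1$ is bounded over $j\in\mathbb Z$, so $H_0x_1=0$. By the choice of $H_0$, all of $A$ fixes $x_1$.

Let $G_1$ be the stabilizer of $x_1$ in $G$, and write $\mathfrak g,\mathfrak g_1,\mathfrak p,\mathfrak u$ for the Lie algebras. Since $Px_1$ is open in $\mathcal O$, we have $\mathfrak g=\mathfrak p+\mathfrak g_1$. Since $\mathfrak a\subset\mathfrak g_1$, the space $\mathfrak g/(\mathfrak g_1+\mathfrak u)$ is an $\mathfrak a$-module. It is a quotient of

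$$\mathfrak p/\mathfrak u\cong\mathfrak m\oplus\mathfrak a\oplus\mathfrak n^+,$$

in which no negative root occurs. Hence $\mathfrak n^-\subset\mathfrak g_1+\mathfrak u$. So the group $UG_1$ contains $A$, $N^-$ and $U$. By (F2), $G=KAN^-U=KUG_1$, and therefore $\mathcal O=KUx_1$. ∎

In Class III we can thus choose a nonzero linear form $\chi$ on $\mathfrak a$ that vanishes on $\mathfrak a_0$, scaled so that $|\chi(H)|\le\|H\|$. Define

$$\varphi(px_0)=\chi(\alpha(p))\quad(p\in P),\qquad h(x)=\mathbb E\,\varphi(kx)\quad(x\in\mathcal O),$$

with $\varphi=0$ outside $\mathcal O^\circ$. We have $|\varphi|\le w$ by Lemma 2, so $h$ is finite by Lemma 5. If $g=pk_0$, then almost surely

$$\varphi(gkx)=\chi(\alpha(g))+\varphi(k_0kx).\tag{4}$$

The key thus acts on $\varphi$ as an additive pad of size at most $\ell(g)$. It remains to show that there is something under this pad to detect.

**Lemma 8.** *The function $h$ is not constant on $\Omega$.*

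*Proof.* Put $F(Pk)=\varphi(kx_0)$, which is well defined and integrable. We have $\varphi(kgx_0)=\chi(\alpha(kg))+F(Pkg)$ almost surely. By (F4),

$$h(gx_0)=\mathbb E\,\chi(\alpha(kg))+\mathbb E\big[F(Pk)J(g,Pk)\big].$$

Each term integrates a jointly analytic function against a finite measure on a compact manifold. So $h$ is analytic, and by Lemma 6 it suffices to show that $h$ is not constant on $\mathcal O$.

Let $k'$ be another independent uniform rotation. Apply (4) with $k'g$ in place of $g$ and take expectations. This gives

$$\mathbb E\,h(gkx)=\mathbb E\,\chi(\alpha(k'g))+h(x).\tag{5}$$

Choose $H\in\mathfrak a^-$ with $\chi(H)\ne0$. By (F3), almost surely $k'=pn$ with $p\in P$ and $n\in N^-$. Then

$$\alpha(k'e^{tH})=\alpha(p)+tH+\alpha(e^{-tH}ne^{tH}).$$

So $\alpha(k'e^{tH})/t\to H$ almost surely, and this ratio has norm at most $\|H\|$ by Lemma 2. By dominated convergence, the first term on the right of (5) is nonzero for $g=e^{tH}$ with $t$ large. Hence $h$ is not constant. ∎

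Choose $x,y\in\Omega$ with $\gamma=h(x)-h(y)>0$. Let $\psi$ be $\varphi$ clipped to $[-2L,2L]$. For every fixed $g$ with $\ell(g)\le L$, (4) gives

$$\big|\mathbb E\,\psi(gkx)-\chi(\alpha(g))-h(x)\big|\le\mathbb E\,\big(|\varphi(kx)|-L\big)_+.$$

The right side does not depend on $g$ and tends to zero as $L\to\infty$. The same holds for $y$. So for large $L$, every key with $\ell(g)\le L$ and leakage $\delta$ satisfies

$$\gamma/2\le\mathbb E\,\psi(gkx)-\mathbb E\,\psi(gky)\le4L\delta.$$

The last step conditions on $k$ and uses $kx,ky\in\Omega$. Therefore $\delta(L)\ge\gamma/(8L)$.

### B.3 Class IV

There are two disjoint nonempty $P$-invariant open sets $E,E'\subset\mathcal O$. Otherwise, $PE_i$ would be dense for every member $E_i$ of a countable base of nonempty open sets. By Baire's theorem some point would lie in all the $PE_i$, and its $P$-orbit would be dense.

Put $u(x)=\Pr(kx\in E)=\Pr(\Lambda(x)\in E)$. Applying (F4) to $F(Pg)=\mathbf 1_E(gx_0)$ shows that $u$ is analytic.

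Take $x\in E$ and $H\in\mathfrak a^-$. Almost surely $k=pn$ as in (F3), and then

$$ke^{tH}x=pe^{tH}\,(e^{-tH}ne^{tH})\,x$$

lies in $E$ for all large $t$. Thus $u(e^{tH}x)\to1$. The same argument gives $u(e^{tH}x')\to0$ for $x'\in E'$.

So $u$ is not constant, and by Lemma 6 it is not constant on $\Omega$. This proves $\delta^*>0$, and (3) gives the stated bounds. Domains that contain both $e^{tH}x$ and $e^{tH}x'$ have $\delta^*\to1$ as $t\to\infty$. ∎

## C Proof of Theorem 3

*Proof.* All constants here are absolute. Let $a^\top$ be the first row of $W_1$ and $a'$ the first column of $W_1^{-1}$. Let $b$ be the first column of $W_2$ and $b'^\top$ the first row of $W_2^{-1}$. Put

$$\theta=\log\big(\|a\|\|a'\|\|b\|\|b'\|\big).$$

The scalings $D_1,D_2$ do not change $\theta$, and $a^\top a'=b'^\top b=1$. So $0\le\theta\le L$.

Take the input $Q_1DQ_2$, with independent uniform orthogonal $Q_1,Q_2$. Here $D$ is either $I$ or $\mathrm{diag}(2,\dots,2,1,\dots,1)$ with $\lfloor d/2\rfloor$ twos. For the ciphertext $Z$, put

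$$\zeta=\log\big|d\,Z_{11}(Z^{-1})_{11}\big|.$$

Scaling $D$ does not change $\zeta$, so we may normalize $|\det D|=1$ at the end.

Condition on the key. Then $\zeta-\theta$ is a sum of two terms with the laws of $\log|\sqrt d\,u^\top Dv|$ and $\log|\sqrt d\,u^\top D^{-1}v|$, where $u,v$ are independent uniform unit vectors. Given $v$, the variable $u^\top Dv$ has the law of $\|Dv\|u_1$. Writing $u$ as a normalized Gaussian vector shows that $\log|\sqrt d\,u_1|$ has bounded second moment. Therefore $\mathbb E(\zeta-\theta)^2\le C$, and

$$\mathbb E(\zeta-\theta)=2\,\mathbb E\log|\sqrt d\,u_1|+\mathbb E\log\big(\|Dv\|\|D^{-1}v\|\big).$$

The last term is zero for $D=I$. For the other choice, let $\rho$ be the squared norm of the first $\lfloor d/2\rfloor$ coordinates of $v$. Then

$$\|Dv\|^2\|D^{-1}v\|^2=1+\tfrac94\rho(1-\rho),\qquad\mathbb E\,\rho(1-\rho)=\frac{\lfloor d/2\rfloor\lceil d/2\rceil}{d(d+2)}\ge\frac18.$$

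Since $\log(1+t)\ge t/2$ on $[0,1]$, the last term is at least $9/128$.

Clip $\zeta$ to $[-C_1,L+C_1]$. This changes each mean by at most $C/C_1$. For a large absolute $C_1$, the two clipped means still differ by at least $1/32$. This remains true after averaging over the key, and hence for some fixed $Q_1,Q_2$. For those inputs, the total variation distance is at least $1/(32(L+2C_1))$. ∎

## D Proof of Theorem 4

*Proof.* All constants here are absolute. Let $Q_0,Q_1,Q_2$ be independent uniform orthogonal matrices, and put $X=Q_0^\top D_1Q_1$ and $Y=Q_1^\top D_2Q_2$. In the first distribution, $D_1=D_2=D_3=I$. In the second, split the coordinates into three equal blocks, and let $D_i$ be $4$ on block $i$ and $1/2$ elsewhere. In both cases $D_1D_2D_3=I$. With the indices of $W$ and $Q$ taken modulo $3$,

$$Z_i=W_{i-1}^{-1}Q_{i-1}^\top D_iQ_iW_i\qquad(i=1,2,3).$$

Let $\rho_i$ be the $r$-dimensional volume spanned by the first $r$ rows of $W_i^{-1}$. Let $\gamma_i$ be the volume spanned by the first $r$ columns of $W_i$. Then $\Delta(Z_i)/(\rho_{i-1}\gamma_i)$ has the law of $|\det(E^\top D_iF)|$, where $E,F$ are independent uniform orthonormal $d\times r$ frames. Likewise, $\Delta(Z_i^{-1})/(\rho_i\gamma_{i-1})$ has the law of $|\det(E^\top D_i^{-1}F)|$. All the factors $\rho_i$ and $\gamma_i$ cancel in (2).

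Let $D$ be one of the matrices $D_i^{\pm1}$, and let $\tilde F$ be an orthonormal basis of the range of $DF$. Then

$$\log|\det(E^\top DF)|=\log|\det(E^\top\tilde F)|+\tfrac12\log\det(F^\top D^2F).\tag{6}$$

The first term has the law of $\log|\det\Gamma_0|-\frac12\log\det(\Gamma^\top\Gamma)$, where $\Gamma$ is a standard Gaussian $d\times r$ matrix with top square block $\Gamma_0$. This law does not depend on $D$. By Gram–Schmidt, each of these two logarithms is a sum of $r$ independent logarithms of chi variables, whose variances are uniformly bounded. So the first term has some mean $\mu$ and variance $O(r)$.

For the second term, put $\tau(D)=\operatorname{tr}(D^2)/d$. The eigenvalues of $F^\top D^2F$ lie in $[1/16,16]$, so

$$\big|\log\det(F^\top D^2F)-r\log\tau(D)\big|\le16\sqrt r\,\big\|F^\top(D^2-\tau(D)I)F\big\|_{\mathrm{Frob}}.$$

The matrix $D^2-\tau(D)I$ is traceless and has bounded norm. Hence each of the $r^2$ entries on the right has second moment $O(1/d)$. The left side thus has second moment $O(r^3/d)=O(r)$.

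So (6) equals $\mu+\frac r2\log\tau(D)$ up to an error of $L^2$ norm $O(\sqrt r)$. By the triangle inequality, which needs no independence among the six terms,

$$\Big\|\xi-\frac r2\sum_{i=1}^3\log\frac{\tau(D_i)}{\tau(D_i^{-1})}\Big\|_{L^2}=O(\sqrt r).$$

The centering is $0$ for the first distribution. For the second, $\tau(D_i)=11/2$ and $\tau(D_i^{-1})=43/16$, so it is $\frac{3r}2\log\frac{88}{43}>r$. By Chebyshev's inequality, the test errs with probability $O(1/r)$ in both cases. ∎

## E Proof of Corollary 3

*Proof.* The $P$-orbit of an invertible matrix is determined by the flag spanned by its leading columns. So $\Lambda(X)$ is equivalent to a flag with law $X\nu$, where $\nu$ is the uniform law on complete flags.

Put $g=X^{-1}X'$. Applying $X'^{-1}$ turns the pair $(X\nu,X'\nu)$ into $(g^{-1}\nu,\nu)$. The likelihood ratio at the flag of $Q$ is the Jacobian of $g$ there. This equals the Jacobian of the triangular factor of $gQ$ at the standard flag. The tangent space there is the space of matrices modulo upper triangular ones. The triangular factor acts on it by conjugation, with eigenvalues $r_j/r_i$ for $i<j$. So the likelihood ratio is $J_g$, and Corollary 1(a) gives the lower bound on $\delta$.

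Put $\beta=\mathcal B/\tau$. If $X'=X+e_iv^\top$, then $g=I+uv^\top$ with $u=X^{-1}e_i$, and $g^{-1}=I-X'^{-1}e_iv^\top$. Hence $\|g^{\pm1}-I\|\le\beta$, so $g$ lies in a fixed compact set. The pair $(XW,X'W)$ is equivalent to $(W,gW)$. Theorem 1(b), applied at $I$ and at $g$, gives the matching upper bound on $\delta$.

For pure DP, let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values, and put

$$\Phi(g)=\sum_{i<j}\log\frac{\sigma_i}{\sigma_j}=2\sum_{i<d}\log\|\wedge^ig\|-(d-1)\log|\det g|.$$

When $Q$ lists the right singular vectors of $g$ in increasing order, $J_g=e^{\Phi(g)}$. Since $J_g$ is continuous in $Q$, $(\epsilon,0)$-DP forces $\epsilon\ge\Phi(g)$.

Conversely, for $\eta>0$, give $W$ the density proportional to

$$\exp\big(-(1+\eta)\Phi(W)-\eta\,\big|\log|\det W|\big|\big)$$

with respect to Haar measure. In the coordinates $\log\sigma_i$, Haar measure has density proportional to $\prod_{i<j}\sinh\log(\sigma_i/\sigma_j)\le e^{\Phi}$, so this function is integrable. The function $\Phi$ is subadditive and invariant under inversion. The privacy loss is therefore at most $(1+\eta)\Phi(g)+\eta|\log|\det g||$. Letting $\eta\to0$ shows that the optimal $\epsilon$ is $\sup\Phi(g)$ over adjacent pairs.

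It remains to compute this supremum. The matrix $g$ preserves a plane containing $u$ and $v$, fixes a nonzero vector in that plane, and is the identity on its orthogonal complement. So $\sigma_1\ge1\ge\sigma_d$, all other singular values equal $1$, and $\Phi(g)=(d-1)\log(\sigma_1/\sigma_d)$.

Put $b=\|u\|\|v\|$ and $t=v^\top u$. Then $\sigma_1\sigma_d=|1+t|$ and $\sigma_1^2+\sigma_d^2=2+2t+b^2$. The bounds on $g^{\pm1}-I$ say that $b\le\beta$ and $b\le\beta|1+t|$. Therefore

$$(\sigma_1-\sigma_d)^2\le b^2\le\beta^2\sigma_1\sigma_d,$$

which means $\log(\sigma_1/\sigma_d)\le2\operatorname{arsinh}(\beta/2)$.

For sharpness, take $X=\mathrm{diag}(\tau',\lambda,\dots,\lambda)$ with $\tau'>\tau$, and $X'=X+\mathcal Be_1e_2^\top$. Both matrices have least singular value at least $\tau$ when $\lambda$ is large. Here $t=0$ and $b=\mathcal B/\tau'$, so the bound is approached as $\tau'\to\tau$. ∎
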